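# A Short Proof of the Confidence Bound for Online Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inverse reinforcement learning estimates an expert's reward while demonstrations are still arriving. Arora, Doshi and Banerjee gave a confidence bound on the log-likelihood lost by their incremental latent maximum entropy method when the demonstrations are partly hidden. We prove this bound by summing one likelihood-ratio inequality over the completions of the hidden data. The proof needs no concentration inequality, no union bound over features, and no prior analysis of the fully observed case. It also halves the term due to the sampling error and reduces the remaining failure probability to $e^{-n\varepsilon}$ for $n$ trajectories.

## 1 Introduction

In inverse reinforcement learning (IRL), a learner watches an expert and looks for a reward function that accounts for what it sees [8]. A robot observing a patrol must do this as the data arrive, and often with part of the route out of sight. Arora, Doshi and Banerjee [1, 2] designed *incremental latent maximum entropy* (LME) for this setting. Their main result [1, Theorem 2] says that, with high probability, the learned weights explain the observations almost as well as the expert's weights do.

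Their route has three stages: a confidence theorem under full observability, a lemma bounding the error in each feature constraint, and a combination of the two. The constants are those of Hoeffding's inequality [7] with a union bound over features. As we recall it, the argument adapts the analysis of relaxed maximum entropy by Dudík, Phillips and Schapire [6]. We did not have the supplementary file of [1] or the full text of [2], so our comparison rests on this outline. We know of no simpler earlier proof. The recent fast rates of Schlaginhaufen and Kamgarpour [9] concern population risk and parameter error with fully observed trajectories.

We give a direct proof. Call a completion of the hidden data *close* if its feature average is near the learner's estimate. Every close completion is almost as likely under the learned weights as under the expert's. Summing over these completions shows that the learner can lose much likelihood only when close completions are exponentially improbable.

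The ingredients are standard. Comparing log-linear likelihoods through their feature averages is the basic step in [6]. Summing a likelihood-ratio bound over an event is the change of measure behind Stein's lemma [4]. Freezing an estimator by conditioning on the data that produced it is the device of universal inference [11]. Our contribution is to notice that occlusion supplies such a split of the data, and that the theorem then follows in a few lines.

The statement in [1] leaves its probability space implicit. We prove it under two interpretations, one of which assumes nothing about the expert. Section 4 shows that it is false under two weaker interpretations.

## 2 Background on IRL

Let $\mathbb X$ be a finite set of trajectories of the expert's Markov decision process. Rewards are linear in features $\phi=(\phi_1,\dots,\phi_K)$ with values in $[0,1]$, and the expert's weights are $\theta_E\in[0,1]^K$. For a discount factor $\gamma\in(0,1)$, a trajectory $X$ of length $T$ has feature count

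$$f(X)=\sum_{t=1}^{T}\gamma^t\phi(\langle s,a\rangle_t)\in[0,B]^K,\qquad B=\frac{\gamma}{1-\gamma}.$$

### 2.1 Maximum Entropy IRL

Maximum entropy IRL [12] models trajectories by

$$Pr(X;\theta)=e^{\theta\cdot f(X)-A(\theta)},\qquad A(\theta)=\log\sum_{X\in\mathbb X}e^{\theta\cdot f(X)}.$$

A fixed base measure, such as the product of transition probabilities, may be included. It cancels from the ratios below.

Given a target $\tilde\phi$, the method seeks weights whose expected feature count is $\tilde\phi$. Such weights maximize

$$Q(\theta)=\theta\cdot\tilde\phi-A(\theta),\tag{1}$$

because $Q$ is concave with gradient $\tilde\phi-E_\theta[f]$.

### 2.2 IRL under Occlusion

Under occlusion, a trajectory $X=(Y,Z)$ has an observed portion $Y$ and a hidden portion $Z$. For observations $\mathcal Y=(Y_1,\dots,Y_n)$ and a completion $\mathcal Z=(Z_1,\dots,Z_n)$, write

$$Pr(\mathcal Y,\mathcal Z;\theta)=\prod_{j=1}^n Pr(Y_j,Z_j;\theta),\qquad Pr(\mathcal Y;\theta)=\sum_{\mathcal Z}Pr(\mathcal Y,\mathcal Z;\theta).$$

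Their ratio is $Pr(\mathcal Z\mid\mathcal Y;\theta)$. The log-likelihood per trajectory and the complete-data feature average are

$$LL(\theta\mid\mathcal Y)=\frac1n\log Pr(\mathcal Y;\theta),\qquad \hat\phi(\mathcal Y,\mathcal Z)=\frac1n\sum_{j=1}^n f(Y_j,Z_j).$$

The learner cannot compute $\hat\phi$, so LME [3, 10] uses expectation-maximization [5]. The E-step forms a target $\tilde\phi$ by averaging over $N$ sampled completions, and the M-step maximizes (1).

## 3 Confidence for Incremental IRL

We first fix the setting and then state the results. The proofs are in the appendix.

### 3.1 Framework

Incremental LME works in sessions. Each session applies the E-step to the new trajectories and merges the result into a running average. Fix a session $i$, and let $\mathcal Y=\mathcal Y_{1:i}$ consist of the $n\ge1$ observations received so far.

**Definition 1 (Solution of a session).** The session computes, from $\mathcal Y$ and independent random numbers, a target $\tilde\phi\in[0,B]^K$ and a maximizer $\theta^i$ of (1) over $[0,1]^K$. Its *loss* is

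$$\Lambda=LL(\theta_E\mid\mathcal Y)-LL(\theta^i\mid\mathcal Y).$$

The target is the running average denoted $\hat\phi^{Z|_Y,1:i}$ in [1]. The normalized solver used there keeps the weights in $[0,1]^K$. We do not assume that expectation-maximization finds a global maximum of $LL$, or that earlier E-steps are ever refreshed.

The theorem of [1] takes as input a bound $\varepsilon_{sampling}$ on the error of $\tilde\phi$, with failure probability $\delta_{sampling}$. We shorten these to $\varepsilon_s$ and $\delta_s$.

**Definition 2 (Sampling bound).** The pair $(\varepsilon_s,\delta_s)$ is a *sampling bound* if $\|\hat\phi(\mathcal Y,\mathcal Z)-\tilde\phi\|_\infty\le\varepsilon_s$ with probability at least $1-\delta_s$, in either of the following senses.

- **(a)** The expert is arbitrary and $\mathcal Y$ is given. The probability is over the learner's random numbers, and the guarantee holds for each completion $\mathcal Z$.
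- **(b)** The expert draws trajectories independently from $Pr(\cdot\,;\theta_E)$. The probability is over these trajectories and the learner's random numbers.

In [1], $\delta_s=2K\exp(-2(1-\gamma)^2\varepsilon_s^2N)$. Our proof works for any value of $\delta_s$.

### 3.2 Results

For $r\ge0$, define the set of close completions

$$G_r=\{\mathcal Z:\ \|\hat\phi(\mathcal Y,\mathcal Z)-\tilde\phi\|_\infty\le r\}.$$

Both confidence theorems come from one deterministic inequality.

**Lemma 1 (Close completions).** *For every outcome of the session and every $r\ge0$,*

$$Pr(G_r\mid\mathcal Y;\theta_E)\le e^{n(Kr-\Lambda)}.$$

When nothing is hidden, the lemma reduces to the classical fact that maximum entropy maximizes likelihood. This contains [1, Theorem 1].

**Theorem 1 (Full observability).** *If the demonstration is fully observed, then $\Lambda\le0$.*

Under occlusion, the lemma says that a large loss and an accurate target rarely occur together. This gives the main result.

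**Theorem 2 (Confidence under occlusion).** *Let $\theta^i$ be the solution of session $i$, let $(\varepsilon_s,\delta_s)$ be a sampling bound, and let $\varepsilon>0$. Put*

$$\delta=2K\exp\left[-\frac{n\varepsilon^2(1-\gamma)^2}{2K^2}\right].$$

*Then*

$$\mathbb P(\Lambda>\varepsilon+K\varepsilon_s)\le\min\{e^{-n\varepsilon},\delta\}+\delta_s.\tag{2}$$

*In particular, as asserted in [1, Theorem 2], with probability at least $1-(\delta+\delta_s)$,*

$$LL(\theta_E\mid\mathcal Y_{1:i})-LL(\theta^i\mid\mathcal Y_{1:i})\le\varepsilon+2K\varepsilon_s.$$

The spare factor of two covers another use of $\varepsilon_s$. Suppose that it bounds the error of the exact E-step, and that sampling adds at most another $\varepsilon_s$ with probability at least $1-\delta_s$. Then $(2\varepsilon_s,\delta_s)$ is a sampling bound, and (2) still gives the constants of [1].

## 4 An Example

This section is not needed for the proofs. It explains the choice of Definition 2.

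Take $K=T=2$ and $\theta_E=(1,1)$, and put $c=\gamma^2$. At a visible start state with zero features, the expert chooses an action $a$ or $b$. Action $a$ leads with equal probability to hidden states with features $(0,0)$ and $(1,1)$. Action $b$ leads likewise to hidden states with features $(0,1)$ and $(1,0)$. Let $\mathbb X$ consist of these four trajectories. Then

$$p:=Pr(a;\theta_E)=\frac{1+e^{2c}}{(1+e^c)^2}>\frac12=Pr(a;0).$$

At $\theta=0$, the expected feature count is $(c/2,c/2)$, both unconditionally and given either observation. The uniform distribution therefore satisfies the LME constraint for all data. As it has the largest possible entropy, $\theta=0$ is the exact LME solution.

Sampling does not affect the limits below. For any fixed $N$, a sampled E-step at $\theta=0$ gives $\tilde\phi\to(c/2,c/2)$ in probability as $n\to\infty$. Since $Q$ is strictly concave here, the following M-step returns weights tending to $0$.

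*The sampling bound must be a hypothesis.* If the expert draws from $Pr(\cdot\,;\theta_E)$, then in probability

$$\Lambda\to p\log(2p)+(1-p)\log(2(1-p))>0.$$

Choose $\varepsilon+2K\varepsilon_s$ below this limit, and then take $N$ and $n$ large. The conclusion of Theorem 2 fails. Thus a large $N$ alone is not enough, because it does not remove the bias of the E-step.

*In case (b), the expert cannot be arbitrary.* Both actions have expected return $c$, so always choosing $a$ is an optimal policy. For this expert, $\hat\phi-\tilde\phi\to0$ in probability, and any fixed positive $(\varepsilon_s,\delta_s)$ eventually bounds the error on the actual hidden data. Yet $\Lambda\to\log(2p)>0$, and the conclusion fails in the same way.

## 5 Concluding Remarks

The confidence bound for incremental LME follows from the optimality of the last M-step and the fact that the learner never sees the hidden data. For a given sampling bound, failure probability $\eta+\delta_s$ requires only $n\ge\varepsilon^{-1}\log(1/\eta)$ trajectories. The corresponding requirement in [1] is $n\ge2K^2\varepsilon^{-2}(1-\gamma)^{-2}\log(2K/\eta)$.

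As in [1], the guarantee concerns the likelihood of the observed demonstration and takes the accuracy of the E-step as an input. It would be useful to identify the occlusion patterns for which that accuracy can be certified.

## Appendix: Proofs

**Proof of Lemma 1.** For every completion $\mathcal Z$ and every $\theta$,

$$\frac1n\log Pr(\mathcal Y,\mathcal Z;\theta)=\theta\cdot\hat\phi-A(\theta)=Q(\theta)+\theta\cdot(\hat\phi-\tilde\phi).$$

Definition 1 gives $Q(\theta_E)\le Q(\theta^i)$ and $\|\theta_E-\theta^i\|_1\le K$. Hence, for $\mathcal Z\in G_r$,

$$\frac1n\log\frac{Pr(\mathcal Y,\mathcal Z;\theta_E)}{Pr(\mathcal Y,\mathcal Z;\theta^i)}=Q(\theta_E)-Q(\theta^i)+(\theta_E-\theta^i)\cdot(\hat\phi-\tilde\phi)\le Kr.\tag{3}$$

Exponentiating and summing over $G_r$ gives

$$\sum_{\mathcal Z\in G_r}Pr(\mathcal Y,\mathcal Z;\theta_E)\le e^{nKr}\,Pr(\mathcal Y;\theta^i)=e^{n(Kr-\Lambda)}\,Pr(\mathcal Y;\theta_E).$$

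Divide by $Pr(\mathcal Y;\theta_E)$. ∎

**Proof of Theorem 1.** There is only one completion, and the running average $\tilde\phi$ equals $\hat\phi$. Lemma 1 with $r=0$ gives $1\le e^{-n\Lambda}$. ∎

**Proof of Theorem 2.** We may assume that, given $(\mathcal Y,\tilde\phi,\theta^i)$, the completion $\mathcal Z$ has law $Pr(\cdot\mid\mathcal Y;\theta_E)$. In case (b) this is already true, because the learner uses only $\mathcal Y$ and independent random numbers. In case (a), redraw $\mathcal Z$ from this law independently of the learner. This leaves $\Lambda$ unchanged, and it preserves the sampling bound, which holds for each $\mathcal Z$.

The triple $(\mathcal Y,\tilde\phi,\theta^i)$ determines both $\Lambda$ and $G_{\varepsilon_s}$. Whenever $\Lambda>\varepsilon+K\varepsilon_s$, Lemma 1 shows that $\mathcal Z\in G_{\varepsilon_s}$ has conditional probability at most $e^{-n\varepsilon}$. Therefore

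$$\mathbb P(\Lambda>\varepsilon+K\varepsilon_s)\le e^{-n\varepsilon}+\mathbb P(\mathcal Z\notin G_{\varepsilon_s})\le e^{-n\varepsilon}+\delta_s.$$

It remains to compare with $\delta$. If $\varepsilon<KB$, then $\varepsilon(1-\gamma)^2/(2K^2)\le1$, so $e^{-n\varepsilon}\le\delta$. If $\varepsilon\ge KB$, note that $G_B$ contains every completion. Lemma 1 then gives $\Lambda\le KB\le\varepsilon$, so the left side of (2) is zero. ∎

**Remark (Relaxed constraints).** The same proof gives the bound of [1] if sessions instead solve the relaxed program of [6], with unbounded weights. There $\theta^i$ maximizes $Q(\theta)-\beta\|\theta\|_1$ over $\mathbb R^K$. Take $\beta=\varepsilon/(2K)+\varepsilon_s$, the tolerance that appears in [1, Lemma 2]. For $r\le\beta$, the middle expression in (3) is at most

$$\beta(\|\theta_E\|_1-\|\theta^i\|_1)+r(\|\theta_E\|_1+\|\theta^i\|_1)\le K(\beta+r).$$

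So Lemma 1 holds for such $r$ with $K(\beta+r)$ in place of $Kr$. Taking $r=\varepsilon_s$ gives

$$\mathbb P(\Lambda>\varepsilon+2K\varepsilon_s)\le e^{-n\varepsilon/2}+\delta_s.$$

If $\varepsilon<2KB$, then $\varepsilon(1-\gamma)^2/K^2\le1$, so $e^{-n\varepsilon/2}\le\delta$. Otherwise, taking $r=\varepsilon/(2K)\ge B$ gives $\Lambda\le\varepsilon+K\varepsilon_s$ with certainty.
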